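# Sensor Requirements for Interval Observers of Contracting Nonlinear Networks under Jacobian Sign-Stable Decompositions

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how many sensors are needed to stabilize an interval observer built from a Jacobian sign-stable decomposition, when the sensors are designed together with the observer. We consider continuous-time (CT) and discrete-time (DT) networks of $n$ states with linear coupling and componentwise nonlinearities whose slopes range between $-\delta$ and $\delta$. Stability refers to the linear comparison system of the framer error. If the network is contracting in an absolute norm, and $\delta<1/3$ in DT, then $\lfloor n/2\rfloor$ linear sensors suffice, with a single gain and no change of coordinates. For every $n$ this is the exact worst case, even if multiple gains and non-square or bounded time-varying linear transformations are allowed. It is also the typical case. For Gaussian couplings of variance $\sigma^2/n$, with any fixed $\sigma>0$, at least $n/2-o(n)$ sensors are needed with high probability when $\delta$ is bounded and $\delta\sqrt n\to\infty$. The scale $n^{-1/2}$ is sharp.

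## I. Introduction

Interval observers return guaranteed upper and lower bounds on the state of a system. Khajenejad, Shoaib and Yong [1] construct such bounds by splitting the dynamics into a linear part and a Jacobian sign-stable (JSS) remainder. Their bounds are correct for every gain and every output map, so the only remaining requirement is stability. They also note that a change of coordinates can help to achieve it. This leaves a basic question: *how much must be measured before some choice of gain, decomposition and coordinates makes the observer stable?*

The synthesis literature takes the sensors as given. Gains for linear and nonlinear plants are designed in [2], [3], and the observer of [1] has been extended to optimal and multiple-gain designs in [4]–[6]. For linear plants, time-varying transformations [7] or non-square time-invariant ones [8] reduce existence to detectability. In particular, a stable linear plant needs no sensor. The nonlinear extension of [8] is left open there. Sensor counts for nonlinear networks have been studied for observability, e.g., in [9], but we know of none for the stability of interval observers.

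In this paper, we answer the question for contracting networks with componentwise nonlinearities of slope between $-\delta$ and $\delta$. As in [1], [4]–[6], stability is judged by the linear comparison system of the framer error. We prove the following.

- If the plant is contracting in an absolute norm, with $\delta<1/3$ in DT, then $\lfloor n/2\rfloor$ designed linear sensors stabilize the observer of [1] (Theorem 1).
- For every $n\ge2$, some plant in this class needs $\lfloor n/2\rfloor$ sensors. Neither multiple gains nor non-square or bounded time-varying linear transformations help (Theorem 2).
- Gaussian networks need $n/2-o(n)$ sensors when $\delta$ is bounded and $\delta\sqrt n\to\infty$. With weak coupling they need none when $\delta\sqrt n$ is small (Theorem 3 and Corollary 1). In DT, having too few sensors also destabilizes the actual framer of every time-invariant design (Corollary 2).

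These lower bounds measure the cost of bounding the nonlinearity one coordinate at a time. They do not apply to all estimators, since a shrinking norm ball around a simulated trajectory encloses a contracting plant without any sensor.

## II. Preliminaries

*Notation.* Inequalities and $|X|$ are entrywise, $X^\oplus\triangleq\max(X,0)$ and $X^\ominus\triangleq X^\oplus-X$. The diagonal and off-diagonal parts of $X$ are $X^{\rm d}$ and $X^{\rm nd}$. We write $\mathbf 1$ for the all-ones vector, $\rho$ for the spectral radius, and $\|\cdot\|_2$, $\|\cdot\|_F$ for the spectral and Frobenius norms.

- In DT, $x_t^+\triangleq x_{t+1}$, $X^\uparrow\triangleq X^\oplus$, $X^\downarrow\triangleq X^\ominus$, and *stable* means Schur.
- In CT, $x_t^+\triangleq\dot x_t$, $X^\uparrow\triangleq X^{\rm d}+(X^{\rm nd})^\oplus$, $X^\downarrow\triangleq(X^{\rm nd})^\ominus$, and *stable* means Hurwitz.

In both cases $\langle X\rangle\triangleq X^\uparrow+X^\downarrow$ satisfies
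$$\langle X+Y\rangle\le\langle X\rangle+|Y|.\tag{1}$$
A norm is *absolute* if $\|x\|$ depends only on $|x|$, as with weighted $\ell_p$ norms. Such norms are monotone: $|x|\le|x'|$ implies $\|x\|\le\|x'\|$.

**Definition 1 (Jacobian Sign-Stability [1]).** A mapping $\mu$ is JSS if no entry of its Jacobian $J_\mu$ changes sign. Its decomposition function is $\mu_{d,i}(a,b)\triangleq\mu_i(D_ia+(I-D_i)b)$. Here the binary diagonal matrix $D_i$ selects the variables in which $\mu_i$ is nondecreasing.

**Proposition 1 (Framer Property [1, Theorem 1]).** *Let $z_t^+=Hz_t+\mu(z_t)+b_t$, where $b_t$ is known and $\mu$ is JSS with bounded Jacobian. The mapping $\mu$ may also depend on known signals. If $\underline z_0\le z_0\le\overline z_0$, then the solution of*
$$\begin{aligned}\overline z_t^+&=H^\uparrow\overline z_t-H^\downarrow\underline z_t+\mu_d(\overline z_t,\underline z_t)+b_t,\\ \underline z_t^+&=H^\uparrow\underline z_t-H^\downarrow\overline z_t+\mu_d(\underline z_t,\overline z_t)+b_t\end{aligned}\tag{2}$$
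*satisfies $\underline z_t\le z_t\le\overline z_t$ for all $t\ge0$.*

By the mean value theorem, the framer error $\varepsilon_t\triangleq\overline z_t-\underline z_t$ obeys
$$\varepsilon_t^+=(\langle H\rangle+F_t)\varepsilon_t,\tag{3}$$
where each row of $F_t$ is the corresponding row of $|J_\mu|$ at some point of $[\underline z_t,\overline z_t]$.

## III. Problem Formulation

***System Assumptions.*** Consider the CT or DT network
$$x_t^+=Ax_t+\phi(x_t)+u_t,\qquad y_t=Cx_t,\tag{4}$$
with $x_t\in\mathbb R^n$ and a known input $u_t$. The rows of $C\in\mathbb R^{l\times n}$ are the *sensors*. They are to be designed, and $l=0$ is allowed. The following assumption holds throughout.

**Assumption 1.** $\phi(x)=(\phi_1(x_1),\dots,\phi_n(x_n))$, where each $\phi_i$ is continuously differentiable on $\mathbb R$, with $\inf\phi_i'=-\delta$ and $\sup\phi_i'=\delta>0$.

A slope range that is not centered can be centered by moving its midpoint into $A$.

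**Definition 2 (Contraction).** The plant is *contracting with rate $c$* if there is an absolute norm for which, at every $x$, the matrix $A+J_\phi(x)$ has induced norm at most $c<1$ (DT) or logarithmic norm at most $c<0$ (CT).

To make the lower bounds independent of coordinates, we allow the observer to frame any linear image $z=Px$, of any dimension, from which $x$ can be recovered with the help of $y$.

**Definition 3 (Design).** A *design* consists of matrices $C,P,Q,M,E$ such that $|E|=\delta|P||Q|$ and
$$PA\xi=MP\xi,\qquad QP\xi=\xi\qquad\text{for all }\xi\in\ker C.\tag{5}$$
Equivalently, $PA=MP+LC$ and $QP+NC=I$ for some gains $L,N$. The design is *basic* if $P=Q=I$ and $N=0$.

For any design, $z=Px$ satisfies $x=Qz+Ny$ and
$$z^+=(M+E)z+\mu(z)+Ly+Pu,\qquad\mu(z)\triangleq P\phi(Qz+Ny)-Ez.$$
Since $|PJ_\phi Q|\le|E|$, the mapping $\mu$ is JSS and $|J_\mu|\le2|E|$. The signs of $E$ represent the choice of JSS decomposition. Proposition 1 with $H=M+E$ gives a correct framer, which for a basic design is the observer of [1]. By (3), $\varepsilon_t^+\le\Xi\varepsilon_t$, and by (1) this *comparison matrix* satisfies
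$$\Xi\triangleq\langle M+E\rangle+2\delta|P||Q|\ \ge\ \Xi_0\triangleq\langle M\rangle+\delta|P||Q|.\tag{6}$$

**Problem 1.** Determine $l^*(A,\delta)$, the least number of sensors in a design for which $\Xi$ is stable.

Our lower bounds use only the stability of $\Xi_0$, which follows from that of any matrix dominating it. They therefore also apply to the following observers, whatever test is used to certify their comparison systems.

**Proposition 2 (Existing Observers).** *Apply any invertible transformation $z=Sx$ to (4), and use any valid Jacobian bounds. The comparison matrix of each observer below dominates the matrix $\Xi_0$ of some design with the same number of outputs:*

1. *the observer of [1], with a linear or nonlinear output map;*
2. *the multiple-gain observer of [6], with a linear output map.*

*Proof.* The entries of the transformed Jacobian range over intervals with midpoints $\tilde A\triangleq SAS^{-1}$ and radii $\delta|S||S^{-1}|$. Hence any vertex $H$ of valid bounds, and their width $F_\phi$, satisfy
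$$F_\phi\ge|H-\tilde A|+\delta|S||S^{-1}|.$$
Let $\tilde C$ be the transformed output Jacobian at any one point. Set $C=\tilde CS$ and $Q=S^{-1}$.

In case 1, the comparison matrix is at least $\langle H-LH_h\rangle+F_\phi+|L|F_\psi$, where $H_h$ is the linear part of the output decomposition and $F_\psi\ge|H_h-\tilde C|$. By (1), it dominates $\Xi_0$ for $P=S$ and $M=\tilde A-L\tilde C$.

In case 2, it is $\langle TH-L\tilde C\rangle+|T|F_\phi$ with $T=I-N\tilde C$. By (1), it dominates $\Xi_0$ for $P=TS$ and $M=T\tilde A-L\tilde C$. Both choices satisfy (5). ∎

## IV. Number of Sensors

### A. Sensor and Gain Design

We choose the sensors so that $A-LC$ becomes triangular. The idea is to spend a sensor only when doing so eliminates two dimensions.

**Lemma 1 (Triangularization).** *Let $\mathcal S\subset\mathbb R$. Suppose that every $\xi\ne0$ has an index $k$ with $\xi_k\ne0$ and $(A\xi)_k/\xi_k\in\mathcal S$. Then there are $L$ and $C$, with at most $\lfloor n/2\rfloor$ rows in $C$, such that $A-LC$ is lower triangular after reordering the states and has its diagonal entries in $\mathcal S$.*

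For $\mathcal S=(-\infty,0)$, the hypothesis says that $-A$ is a P-matrix [10]. For $\mathcal S=[-a,a]$, it says that Rump's sign-real spectral radius [11] is at most $a$. Low-rank completion of triangular patterns is classical [12]; here we also need to control the diagonal.

*Proof.* Let $\pi_k$ and $A_k$ be the $k$th rows of $I$ and $A$, and let $V_0=\mathbb R^n$. While $V_{j-1}\ne\{0\}$, pick a nonzero $\xi\in V_{j-1}$ and an index $k_j$ as in the hypothesis. Set
$$m_j=(A\xi)_{k_j}/\xi_{k_j},\qquad c_j=A_{k_j}-m_j\pi_{k_j},\qquad V_j=V_{j-1}\cap\ker\pi_{k_j}\cap\ker c_j.$$
The indices $k_j$ are distinct, because $\xi$ vanishes at the earlier ones. Since $\xi\notin V_j$, the dimension drops by one or by two.

If it drops by two, make $c_j$ a row of $C$. This happens at most $\lfloor n/2\rfloor$ times.

If it drops by one, then $V_{j-1}=V_j\oplus\mathbb R\xi$. As $c_j$ vanishes on both summands, it lies in the annihilator of $V_{j-1}$.

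By induction, the annihilator of $V_j$ is spanned by $\pi_{k_1},\dots,\pi_{k_j}$ and the sensors chosen so far. In either case, therefore, $c_j$ is a combination of $\pi_{k_1},\dots,\pi_{k_{j-1}}$ and rows of $C$. The coefficients of the latter define row $k_j$ of $L$.

The process ends with some $V_J=\{0\}$. Then $\pi_{k_1},\dots,\pi_{k_J}$ and the rows of $C$ span all row vectors. For each unused index $k$, expanding $A_k-m_1\pi_k$ in these vectors defines row $k$ of $L$. Ordering the states as $k_1,\dots,k_J$, followed by the unused ones, gives the claim. ∎

**Theorem 1 (Sufficiency).** *Suppose the plant is contracting with rate $c$, and that $\delta<1/3$ in the DT case. Then there is a basic design with at most $\lfloor n/2\rfloor$ sensors for which $\Xi$ is stable. The eigenvalues of $\Xi$ lie in $(-\infty,c]$ in CT, and in $[0,\max\{c,3\delta\}]$ in DT.*

*Proof.* By continuity, the bound in Definition 2 holds for $A+\Delta$ whenever $|\Delta|\le\delta I$. We verify the hypothesis of Lemma 1 with $\mathcal S=\{s:|s|\le c-\delta\}$ in DT and $\mathcal S=(-\infty,c-\delta]$ in CT. Suppose some $\xi\ne0$ violates it.

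In DT, there is then $c'>c$ with $|A\xi|+\delta|\xi|\ge c'|\xi|$. Choose $\Delta_{kk}=\pm\delta$ so that the left side equals $|(A+\Delta)\xi|$. Monotonicity gives $\|A+\Delta\|\ge c'$, a contradiction.

In CT, there is $c'>c$ with $((A+\delta I)\xi)_k/\xi_k\ge c'$ whenever $\xi_k\ne0$. Thus $|\xi+h(A+\delta I)\xi|\ge(1+hc')|\xi|$ for small $h>0$. The logarithmic norm of $A+\delta I$ is therefore at least $c'$, again a contradiction.

Take $M=A-LC$ from Lemma 1. Since $E$ is diagonal, $\Xi$ is triangular in the same ordering. In CT, the choice $E=-\delta I$ gives $\Xi_{kk}=M_{kk}+\delta\le c$. In DT, take $E_{kk}=-\delta$ if $M_{kk}\ge0$ and $E_{kk}=\delta$ otherwise. Then
$$\Xi_{kk}=\big||M_{kk}|-\delta\big|+2\delta\le\max\{c,3\delta\}.\qquad∎$$

Each sensor in this design reads the total coupling signal entering one node, minus a multiple of that node's state. The theorem controls the decay rate but makes no claim about transients.

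### B. Worst-Case Lower Bound

We first derive a necessary condition that involves only the plant and the sensors. It is an estimation analogue of the structured $\ell_\infty$ small-gain condition of Khammash and Pearson [13].

**Definition 4 (Envelope).** A vector $v>0$ is an *envelope* for $C$ if, for every horizon $T$, every solution on $[0,T]$ of
$$\xi_t^+=A\xi_t+d_t,\qquad\xi_0=0,\qquad C\xi_t=0,\qquad|d_t|\le\delta v\tag{7}$$
satisfies $|\xi_T|\le v$.

The argument also covers *time-varying designs*. In these, $C$ is fixed and $P,Q,M$ are bounded functions of time. In CT they are continuous and $P$ is continuously differentiable. The first identity in (5) becomes $(\dot P_t+P_tA)\xi=M_tP_t\xi$ in CT and $P_{t+1}A\xi=M_tP_t\xi$ in DT. In DT, the factor $P$ in (6) is taken at time $t+1$. Stability then means uniform exponential stability.

**Lemma 2 (Existence of an Envelope).** *If $\Xi_0$ is stable for a design, time-invariant or time-varying, then its matrix $C$ has an envelope.*

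*Proof.* Define $w_t$ and $v_t$ by
$$w_0=0,\qquad w_t^+=\langle M\rangle w_t+\delta|P|v_t,\qquad v_t=|Q|w_t+\mathbf 1.$$
This is a positive system with matrix $\Xi_0$ and a bounded nonnegative input. Hence $w_t\ge0$, and the entrywise limit $v\triangleq\liminf_{t\to\infty}v_t$ is finite with $v\ge\mathbf 1$.

Take a solution of (7) and $\kappa\in(0,1)$. Multiply the solution by $\kappa$ and shift it in time so that it ends at $t_1$. Call the result $(\xi',d')$. For all large $t_1$, we have $|d'_t|\le\delta v_t$ throughout its interval of definition.

By (5), $z=P\xi'$ satisfies $z^+=Mz+Pd'$ and starts at zero. The comparison principle gives $|z_t|\le w_t$, so
$$\kappa|\xi_T|=|Qz_{t_1}|\le v_{t_1}.$$
Take the lower limit in $t_1$ and let $\kappa\to1$. ∎

The worst case is a bank of identical oscillators. With too few sensors, one rotating mode is invisible, and an envelope would have to confine it to a polygon.

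**Theorem 2 (Exact Worst Case).** *For every $n\ge2$, in both CT and DT, there is a plant satisfying the hypotheses of Theorem 1 in the Euclidean norm for which no $C$ with fewer than $\lfloor n/2\rfloor$ rows has an envelope. Hence the maximum of $l^*(A,\delta)$ over the plants of Theorem 1 is exactly $\lfloor n/2\rfloor$.*

*Proof.* Set
$$m=\lfloor n/2\rfloor,\qquad\theta=\frac{\pi}{2n},\qquad\gamma=\frac{\cos(\theta/2)}{\cos\theta}-1>0.$$
Identify the first $2m$ coordinates with $\mathbb C^m$. Let $A$ act there as multiplication by $\omega=\frac34e^{\mathrm i\theta}$ in DT and by $\omega=-1+\mathrm i$ in CT. If $n$ is odd, let the last state be decoupled, with coefficient $0$ in DT and $-1$ in CT. Choose $\delta$ with
$$\frac1{4+\gamma(3/4)^{2n}}<\delta<\frac14\quad\text{(DT)},\qquad\frac1{1+\gamma\theta e^{-\pi}}<\delta<1\quad\text{(CT)}.\tag{8}$$
The upper bounds make the plant contracting in the Euclidean norm.

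Suppose $C$ has $l<m$ rows and an envelope $v$. The $2l$ real equations $C\zeta=C(\mathrm i\zeta)=0$ have a nonzero solution $\zeta\in\mathbb C^m$. Let $\Pi$ be the set of $s\in\mathbb C$ for which the real vector $s\zeta$ lies in $[-v,v]$. This is a centrally symmetric convex polygon with at most $2n$ sides. Define
$$\eta(\psi)=\max_{s\in\Pi}\operatorname{Re}(se^{-\mathrm i\psi}),\qquad r=\min_\psi\eta(\psi)=\eta(\psi_0)>0,\qquad R=\max_{s\in\Pi}|s|.$$
Some side subtends an angle of at least $2\theta$ at the origin, so $r\le R\cos\theta$. The function $\eta$ is $\pi$-periodic. On a closed interval of length $\theta$ centered at the direction of a farthest vertex,
$$\eta\ge R\cos(\theta/2)\ge(1+\gamma)r.\tag{9}$$

If $s_t^+=\omega s_t+\delta p_t$ with $s_0=0$ and $p_t\in\Pi$, then $\xi_t=s_t\zeta$ solves (7). Thus $s_T\in\Pi$. Choose each $p_t$ to maximize its contribution to $\operatorname{Re}(s_Te^{-\mathrm i\psi_0})$, and let $T\to\infty$.

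In DT, one of the angles $\psi_0-j\theta$ with $0\le j<2n$ lies, modulo $\pi$, in the interval where (9) holds. Therefore
$$r\ge\delta\sum_{j\ge0}(3/4)^j\eta(\psi_0-j\theta)\ge\delta r\big(4+\gamma(3/4)^{2n}\big).$$
In CT, (9) holds at $\psi_0-t$ for a set of $t\in[0,\pi]$ of measure $\theta$. Therefore
$$r\ge\delta\int_0^\infty e^{-t}\eta(\psi_0-t)\,dt\ge\delta r(1+\gamma\theta e^{-\pi}).$$
Both inequalities contradict (8). The last assertion follows from (6), Lemma 2 and Theorem 1. ∎

### C. Random Networks

The plants in Theorem 2 have repeated eigenvalues and barely contract. We now show that, asymptotically, neither feature is needed. An envelope forces an off-diagonal block of the resolvent of $A$ to be close to a matrix of low rank. A rigidity estimate, in the spirit of [14], rules this out.

Let $m=\lfloor n/2\rfloor$ and $m'=n-m$. A *split* divides the states into a group of size $m$ and a group of size $m'$. Subscripts $1$ and $2$ denote the corresponding blocks.

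**Lemma 3 (Low-Rank Block).** *Let $\lambda>1$, suppose $B\triangleq I-A/\lambda$ is invertible, and set $K\triangleq\lambda/\delta$. If $C\in\mathbb R^{l\times n}$ has an envelope, then there are a split and a matrix $Z\in\mathbb R^{m\times m'}$, with every row of $\ell_1$ norm at most $K$, such that*
$$\operatorname{rank}\big(Z-(B^{-1})_{12}\big)\le l.$$

*Proof.* Let $v$ be an envelope, and let $\xi\in\ker C$ satisfy $\lambda|B\xi|<\delta v$. Put $g_t=\lambda^{t-T}$ in DT and $g_t=e^{\lambda(t-T)}$ in CT. The trajectory $\xi_t=(g_t-g_0)\xi$ has input $d_t=g_t\lambda B\xi+O(g_0)$, uniformly on $[0,T]$. It therefore satisfies (7) for large $T$, and letting $T\to\infty$ gives $|\xi|\le v$. By homogeneity,
$$|\xi_k|\le Kv_k\max_j\frac{|(B\xi)_j|}{v_j}\qquad\text{for all }\xi\in\ker C\text{ and all }k.$$

The Hahn–Banach theorem, applied for each $k$, gives a matrix $G$ with $|G|v\le Kv$ and $GB\xi=\xi$ on $\ker C$. Since $G-B^{-1}$ vanishes on $B\ker C$, its rank is at most $l$.

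Let the first group consist of the $m$ indices with the smallest $v_i$, and take $Z=G_{12}$. For $i$ in this group, $\sum_j|Z_{ij}|\le(|G|v)_i/v_i\le K$. ∎

The next estimate is of the type proved in [15], [16]. We include a short proof of the form we need.

**Lemma 4 (Distance to Low Rank).** *Let $1\le q\le p$ and $p'\ge p+4q$ be integers. Let $X\in\mathbb R^{p\times p'}$ have independent Gaussian entries with arbitrary means and variance $\tau$. The probability that $X$ is within Frobenius distance $\epsilon$ of a matrix of rank at most $p-q$ is at most*
$$\left(\frac{ep\epsilon^2}{2\tau q^3}\right)^{q^2}.$$

*Proof.* Let $W=XX^\top$, and let $\Phi$ be the sum of the principal $q\times q$ minors of $W^{-1}$. This is the $q$th elementary symmetric function of the eigenvalues of $W^{-1}$. On the event in question, the $q$ smallest eigenvalues of $W$ sum to at most $\epsilon^2$. The arithmetic–geometric mean inequality then gives $\Phi\ge(q/\epsilon^2)^q$.

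For a set $S$ of $q$ rows, Jacobi's identity gives
$$\det\big((W^{-1})_{SS}\big)=\frac{\det W_{S^cS^c}}{\det W}=\prod_{j=1}^qr_j^{-2}.$$
Here $r_j$ is the distance from the $j$th row in $S$ to the span of the rows in $S^c$ and the earlier rows in $S$. Conditionally on those rows, $r_j^2/\tau$ is noncentral chi-square with at least $4q+1$ degrees of freedom, so it stochastically dominates $\chi^2_{4q+1}$. The conditional expectation of $r_j^{-2q}$ is thus at most
$$\tau^{-q}\prod_{i=1}^q(4q+1-2i)^{-1}\le(2q\tau)^{-q}.$$
Successive conditioning and Minkowski's inequality yield $\mathbb E\,\Phi^q\le\binom pq^q(2q\tau)^{-q^2}$. The claim follows from Markov's inequality and $\binom pq\le(ep/q)^q$. ∎

**Theorem 3 (Gaussian Coupling).** *Let $A=A_0+\sigma\Gamma$, where $A_0$ is deterministic, $\sigma>0$, and $\Gamma$ has independent $\mathcal N(0,1/n)$ entries. Set*
$$\lambda=\max\{2,\ \delta,\ 2\|A_0\|_2+6\sigma\},\qquad\beta=\frac{\lambda^2}{\delta\sigma\sqrt n},$$
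*and suppose $\beta\le1$. In both CT and DT, with probability at least $1-2e^{-n/2}$, every $C$ that has an envelope has at least*
$$\frac n2-55\,n\sqrt{\beta\log(e/\beta)}\tag{10}$$
*rows. In particular, $l^*(A,\delta)$ is then at least (10).*

*Proof.* The choice of $\lambda$ gives $\beta n\ge1$. Set
$$\Lambda=\log(e/\beta),\qquad s=\lceil\beta n\rceil,\qquad q=\lceil10n\sqrt{\beta\Lambda}\rceil.$$
Since $m-5q+1$ is at least (10), it suffices to exclude $l\le m-5q$. We may assume $5q\le m$. Let $B$ and $K$ be as in Lemma 3, and put $\epsilon^2=45K^2q/s$.

*Step 1: A finite family of rare events.* Let $\mathcal Z$ be the set of $m\times m'$ matrices in which each row is $K/s$ times a sum of $s$ vectors, each of them zero or a signed coordinate vector. Counting multisets and using $\beta n\le s\le2\beta n$,
$$\log\#\mathcal Z\le m\log\binom{2m'+s}{s}\le ms\log\frac{3e}\beta\le3n^2\beta\Lambda.$$
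For a fixed split and a fixed $Z'\in\mathcal Z$, define, almost surely,
$$V=\begin{bmatrix}Z'\\B_{22}^{-1}(I-B_{21}Z')\end{bmatrix},\qquad X=\begin{bmatrix}B_{11}&B_{12}\end{bmatrix}V(V^\top V)^{-1/2}.$$
The matrix $V$ has full column rank because
$$\begin{bmatrix}B_{21}&B_{22}\end{bmatrix}V=I.\tag{11}$$
Moreover, $V(V^\top V)^{-1/2}$ has orthonormal columns and depends only on the second block row of $B$. Conditionally on that block row, $X$ has independent Gaussian entries of variance $\tau=\sigma^2/(\lambda^2n)$.

Call the pair (split, $Z'$) *bad* if $X$ is within Frobenius distance $\epsilon$ of a matrix of rank at most $m-5q$. Apply Lemma 4 to the first $p=m-4q$ rows of $X$. Since $K^2/\tau=\beta^2n^2$,
$$\frac{ep\epsilon^2}{2\tau q^3}\le\frac{45e}4\cdot\frac{\beta^2n^3}{q^2s}\le\frac{45e}{400}<\frac1e.$$
So each pair is bad with probability at most $e^{-q^2}$. There are at most $2^n\le e^{n^2\beta\Lambda}$ splits. Hence some pair is bad with probability at most $e^{-96n^2\beta\Lambda}\le e^{-n/2}$.

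We also have $\|\Gamma\|_2\le3$ with probability at least $1-e^{-n/2}$ [17, Theorem II.13]. Assume from now on that this holds and that no pair is bad. Then $\|A\|_2\le\lambda/2$, so $B$ is invertible and, for every split,
$$\|B\|_2\le\tfrac32,\qquad\|B_{12}\|_2,\|B_{21}\|_2\le\tfrac12,\qquad\|B_{22}^{-1}\|_2\le2.\tag{12}$$

*Step 2: Rounding.* Suppose some $C$ with $l\le m-5q$ rows has an envelope. Take the split and the matrix $Z$ from Lemma 3. There is $U\in\mathbb R^{m\times5q}$ with orthonormal columns such that $U^\top(Z-(B^{-1})_{12})=0$.

We round $Z$ by Maurey's empirical method [18]. Each row $Z_i/K$ is the mean of a random vector that is zero or a signed coordinate vector. Average $s$ independent copies of it, independently across rows, and multiply by $K$. This gives a random $Z'\in\mathcal Z$ with $\mathbb EZ'=Z$ and $\mathbb E\|Z_i'-Z_i\|_2^2\le K^2/s$. Writing $U_i$ for the rows of $U$, independence gives
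$$\mathbb E\|U^\top(Z'-Z)\|_F^2=\sum_i\|U_i\|_2^2\,\mathbb E\|Z'_i-Z_i\|_2^2\le\frac{5qK^2}s=\frac{\epsilon^2}9.$$
Fix an outcome $Z'$ satisfying this bound, and let $Y=Z'-(B^{-1})_{12}$. Then $Y$ is within distance $\epsilon/3$ of $(I-UU^\top)Y$, which has rank at most $m-5q$.

*Step 3: Contradiction.* Let $\Sigma=B_{11}-B_{12}B_{22}^{-1}B_{21}$. Since $(B^{-1})_{12}=-\Sigma^{-1}B_{12}B_{22}^{-1}$,
$$\begin{bmatrix}B_{11}&B_{12}\end{bmatrix}V=\Sigma Z'+B_{12}B_{22}^{-1}=\Sigma Y.$$
Thus $X=\Sigma Y(V^\top V)^{-1/2}$. By (11) and (12), $\|\Sigma\|_2\le2$ and $\|(V^\top V)^{-1/2}\|_2\le3/2$. Hence $X$ is within distance $\epsilon$ of a matrix of rank at most $m-5q$. The pair is therefore bad, a contradiction.

The statement about $l^*$ follows from (6) and Lemma 2. ∎

The constant in (10) is not optimized, and the bound is informative only for very large $n$. Its requirement that $\delta\sqrt n$ be large is necessary, as a polyhedral lifting of the kind used in [8] shows.

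**Proposition 3 (Very Weak Nonlinearity).** *Let $A=A_1$ in DT or $A=-I+A_1$ in CT. If $\|A_1\|_2+3\delta\sqrt n<1$, then $l^*(A,\delta)=0$.*

*Proof.* Choose $a\in(0,1)$ with $\|A_1\|_2/a+3\delta\sqrt n<1$. Let the rows of $P$ be finitely many Euclidean unit vectors, including the coordinate vectors, whose symmetric convex hull contains the ball of radius $a$. Let $Q$ select the coordinate rows. Then $QP=I$ and $|P||Q|\mathbf 1\le\sqrt n\,\mathbf 1$.

Each row of $PA_1$ has norm at most $\|A_1\|_2$. Hence $PA_1=M_1P$ for some $M_1$ with $|M_1|\mathbf 1\le(\|A_1\|_2/a)\mathbf 1$. Take $M=M_1$ in DT and $M=-I+M_1$ in CT. Since $\Xi\le\langle M\rangle+3\delta|P||Q|$, we get $\Xi\mathbf 1<\mathbf 1$ in DT and $\Xi\mathbf 1<0$ in CT. ∎

**Corollary 1 (From No Sensors to Half the States).** *Fix $0<\sigma\le1/6$ and let $\delta=\delta_n\le1/4$. Let $A=\sigma\Gamma$ in DT or $A=-I+\sigma\Gamma$ in CT. With probability tending to one, the plant is contracting in the Euclidean norm, and:*

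1. *if $\delta_n\sqrt n<1/6$, then $l^*=0$;*
2. *if $\delta_n\sqrt n\to\infty$, then $n/2-o(n)\le l^*\le\lfloor n/2\rfloor$.*

*For fixed $\delta$, the $o(n)$ term is $O(n^{3/4}\sqrt{\log n})$.*

*Proof.* With probability tending to one, $\|\sigma\Gamma\|_2\le1/2$. Apply Proposition 3 and Theorems 1 and 3. ∎

In DT, the obstruction also affects the framer itself.

**Corollary 2 (Instability of the DT Framer).** *In the DT case of Corollary 1, let $\delta_n\sqrt n\to\infty$ and fix $\alpha<1/2$. With probability tending to one, the following holds for every time-invariant design with at most $\alpha n$ sensors. For a suitable constant input, the plant has an equilibrium $x^*$ such that the equilibrium $\overline z=\underline z=Px^*$ of (2) is Lyapunov unstable.*

*Proof.* Dividing $M$ and $E$ by $8$ gives a design for $(A/8,\delta/8)$. Theorem 3 and Lemma 2, applied to that pair, show that $\rho(\Xi_0)\ge8$.

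By the intermediate value theorem, there is $x^*$ with $J_\phi(x^*)=0$. Take $u=x^*-Ax^*-\phi(x^*)$. As long as the framers stay in a small fixed neighborhood of $Px^*$, the Jacobians entering (3) satisfy $|J_\phi|\le\delta I/2$, so $F_t\ge|E|/2$. Also
$$\Xi_0=|M|+|E|\le|M+E|+2|E|\le4\big(|M+E|+|E|/2\big).$$
Thus $\varepsilon_t\ge(\Xi_0/4)^t\varepsilon_0$ during that time. The right side is unbounded for every $\varepsilon_0>0$, so the framers must leave the neighborhood. ∎

We do not prove a CT counterpart of Corollary 2.

## V. Illustrative Examples

Both examples use $\phi_i(x_i)=0.05\sin x_i$ and
$$A_1=0.3\begin{bmatrix}2&-1&2\\2&2&-1\\-1&2&2\end{bmatrix},$$
which is $0.9$ times an orthogonal matrix.

### A. CT System Example

The plant with $A=-I+A_1$ is contracting. Every principal $2\times2$ submatrix of $|A_1|$ has spectral radius $0.3(2+\sqrt2)>1$. Measuring a single state changes only one column of $A-LC$, so no basic design with such a sensor has a stable $\Xi$.

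The procedure of Lemma 1, started from $\xi=(1,0,0)^\top$, selects one sensor proportional to $C=[\,0\ \ {-1}\ \ 2\,]$. With $L=[\,0.3\ \ {-0.15}\ \ 0\,]^\top$,
$$A_1-LC=\begin{bmatrix}0.6&0&0\\0.6&0.45&0\\-0.3&0.6&0.6\end{bmatrix}.$$
For $E=-0.05I$, the eigenvalues of $\Xi$ are $-0.35$, $-0.5$ and $-0.35$.

### B. DT System Example

The plant with $A=A_1$ is also contracting, and single-state measurements fail for the same reason. The same $C$, $L$ and $E$ give a comparison matrix with eigenvalues $0.65$, $0.5$ and $0.65$.

## VI. Conclusion

For networks with componentwise nonlinearities that contract in an absolute norm, with $\delta<1/3$ in DT, the worst-case number of sensors needed to stabilize the comparison system of a JSS-based interval observer is $\lfloor n/2\rfloor$. The single-gain observer of [1] attains this number, and additional gains or linear transformations cannot lower it. Gaussian networks need asymptotically as many once the nonlinearity is large compared with $n^{-1/2}$. The exact second-order term for Gaussian networks and the CT counterpart of Corollary 2 remain open.
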